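\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Gl}{\mathbf{Gl}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\er}{\eta_{\rm ref}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\begin{document}

\begin{frontmatter}

\title{A short feasibility proof for Berger's funnel controller\\ for linear non-minimum phase systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Berger's feasibility theorem for funnel control of linear non-minimum phase systems which have strict relative degree $r$ and satisfy his trackability assumptions. If the auxiliary errors start in their funnels, then the closed loop has a unique global solution, all signals are bounded, and these errors stay away from the funnel boundaries. The proof quotes no result on funnel control. It rests on one identity: each gain solves an equation $\dot k=2k^2(c-k)$. This identity bounds the gains and makes estimates of their higher derivatives unnecessary. We require the reference signal to lie in $\cW^{r,\infty}$. The original statement has $\cW^{r-1,\infty}$, and we show by an example that it is false in that form. We also obtain an a priori bound for the original tracking error.
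\end{abstract}

\begin{keyword}
linear systems \sep non-minimum phase \sep funnel control \sep relative degree
\end{keyword}

\end{frontmatter}

\section{Introduction}

We revisit output tracking by funnel control for linear systems with unstable zero dynamics. Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02}, and its theory and applications are surveyed in~\cite{BIR23}. Most of that theory needs stable internal dynamics. Berger~\cite{Ber20} treats a class of non-minimum phase systems by choosing a new output, of higher relative degree, which absorbs the unstable part. His main result~\cite[Thm.~3.3]{Ber20} states that a funnel controller for this output is feasible. The design has since been carried over to multibody systems~\cite{BDLRS20}.

The proof in~\cite{Ber20} reduces the claim to the theorem of Berger, L\^e and Reis~\cite[Thm.~3.1]{BLR18} on functional differential equations, where the analytic work is done. The controller uses a chain of errors $e_i$ and gains $k_i$. In~\cite{BLR18} the errors are kept away from the funnel boundaries by arguments by contradiction, and the last gain requires inductive estimates for the higher derivatives of $e_i$, $k_i$ and $k_ie_i$. A version of the resulting recursion is displayed in~\cite[Sec.~4]{Ber20}. Later works simplify matters by changing the feedback law, see Berger, Ilchmann and Ryan~\cite{BIR21} and Dennst\"adt~\cite{Den25}, so they do not prove the theorem considered here. The recent brief proof in~\cite[Thm.~1]{BGM26} concerns relative degree one. We know of no proof of Berger's theorem that avoids the argument of~\cite{BLR18}.

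In the present paper we keep the controller and study the gains instead of the errors. Each gain satisfies
\[
  \dot k=2k^2(c-k),
\]
where $c$ is a polynomial in the error, the signal driving it, the funnel function and its derivative. We use this identity twice. First, $k$ decreases whenever it exceeds $c$, which bounds $k$ at once. Second, the right-hand side is a polynomial. Hence everything the controller produces by differentiation is a polynomial in bounded quantities, and no higher derivative needs to be estimated. Beyond this we use only the Byrnes--Isidori form, in which the assumptions are stated, and basic facts on ordinary differential equations.

One hypothesis has to be corrected. In~\cite{Ber20} the theorem is stated for reference signals in $\cW^{r-1,\infty}$, where $r$ is the relative degree. In that form it is false (Example~\ref{Ex:counter}), and the proof given there needs $\cW^{r,\infty}$ (Remark~\ref{Rem:reg}). With this correction we prove all its assertions, for the same systems, disturbances, funnel functions and initial values.

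The assumptions, the new output and the reference generator are Berger's, and Lemma~\ref{Lem:chain} condenses his calculations. The error chain, the chain rule expression for $\dot k$ and the order in which the gains are treated come from~\cite{BLR18}. Error variables serve as coordinates in~\cite{BR14} and, for constant gains, in~\cite{Den25}. Differentiating a function that blows up at a constraint is the idea of barrier Lyapunov functions~\cite{TGT09}, and adjoining variables to make a differential equation polynomial is a classical device~\cite{Ker81}. Our contribution is the observation that the closed equation for the gain replaces both technical parts of the earlier proof.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $\C_-$ and $\C_+$ are the open half-planes, and $\sigma(A)$ is the spectrum of $A$. The space $\cW^{j,\infty}$ consists of the functions on $\R_{\ge0}$ whose weak derivatives of order $0,\dots,j$ lie in $\cL^\infty$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere.

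\subsection{System class}

The plant is
\begin{equation}\label{eq:sys}
  \dot x=Ax+Bu+d,\qquad y=Cx,\qquad x(0)=x^0\in\R^n,
\end{equation}
with $A\in\R^{n\times n}$, $B,C^\top\in\R^{n\times m}$ and a disturbance $d\in\cL^\infty$. It has strict relative degree $r\ge1$:
\begin{equation}\label{eq:reldeg}
  CA^jB=0,\quad CA^jd=0\quad(0\le j\le r-2),\qquad \Gamma:=CA^{r-1}B\in\Gl_m(\R).
\end{equation}
By~\cite[Lem.~3.5]{IRT07} there is $U\in\Gl_n(\R)$, with first block rows $C,\dots,CA^{r-1}$, such that in the coordinates $Ux=(y,\dot y,\dots,y^{(r-1)},\eta)$ the plant takes the Byrnes--Isidori form
\begin{equation}\label{eq:BIF}
  y^{(r)}=CA^rx+\Gamma u+d_r,\qquad \dot\eta=Q\eta+Py+d_\eta
\end{equation}
with constant matrices $Q,P$. The cited lemma has $d=0$; the disturbance adds the term $Ud=(0,\dots,0,d_r,d_\eta)$. We do not assume $\sigma(Q)\subseteq\C_-$.

\subsection{Control objective}

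Let $\Phi_j$ be the set of $j$ times continuously differentiable $\varphi:\R_{\ge0}\to\R$ such that $\varphi,\dots,\varphi^{(j)}$ are bounded and $\inf\varphi>0$. A signal $v$ evolves in the funnel of $\varphi$ if $\varphi(t)\|v(t)\|<1$ for all $t$. Given a reference signal $\yr$, the aim is to confine the tracking error $e:=y-\yr$ to such a funnel while the state, the input and the controller variables stay bounded.

\subsection{Organization of the present paper}

Section~\ref{Sec:ass} states the assumptions and turns the plant into a chain of integrators coupled to a stable system. Section~\ref{Sec:main} proves the main result, Theorem~\ref{Thm:main}. The remaining sections are not needed for that proof. Section~\ref{Sec:trans} bounds the original tracking error, Section~\ref{Sec:ex} gives two examples, and Section~\ref{Sec:concl} concludes.

\section{Trackability assumptions}\label{Sec:ass}

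The following assumptions are taken from~\cite{Ber20}. Matrix blocks of size zero are allowed.
\begin{enumerate}
\item[\textbf{(A1)}] There are $\ell\ge1$ and an invertible $T$ such that
\[
  TQT^{-1}=\begin{bmatrix}\hat Q_1&\hat Q_2\\0&\tilde Q\end{bmatrix},\qquad
  TP=\begin{bmatrix}\hat P\\ \tilde P\end{bmatrix},\qquad \tilde Q\in\R^{\ell m\times\ell m},
\]
where $\sigma(\hat Q_1)\subseteq\C_-$ and $M_c:=[\tilde P,\tilde Q\tilde P,\dots,\tilde Q^{\ell-1}\tilde P]$ is invertible.
\item[\textbf{(A2)}] Let $W\tilde QW^{-1}=\operatorname{diag}(Q_1,Q_2,Q_3)$ with $\sigma(Q_1)\subseteq\C_-$, $\sigma(Q_2)\subseteq\C_+$, $\sigma(Q_3)\subseteq{\rm i}\R$, and let $P_1,P_2,P_3$ be the corresponding blocks of $W\tilde P$. The solution of $\dot z=Q_3z+P_3\yr$, $z(0)=0$, is bounded.
\item[\textbf{(A3)}] $[0,I_{\ell m}]\,Td_\eta=0$.
\end{enumerate}
In~\cite{Ber20}, (A1) includes a condition on $d$ which follows from (A3). There $\ell$ is also chosen minimal, which we do not need.

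With $T\eta=(\eta_1,\eta_2)$ and $Td_\eta=(d_1,0)$ the internal dynamics become
\begin{equation}\label{eq:int}
  \dot\eta_1=\hat Q_1\eta_1+\hat Q_2\eta_2+\hat Py+d_1,\qquad \dot\eta_2=\tilde Q\eta_2+\tilde Py.
\end{equation}
Put $N:=r+\ell$ and $K:=[0,\dots,0,\Gamma^{-1}]M_c^{-1}$, so that
\begin{equation}\label{eq:K}
  K\tilde Q^j\tilde P=0\quad(0\le j\le\ell-2),\qquad K\tilde Q^{\ell-1}\tilde P=\Gamma^{-1}.
\end{equation}
The new output is $K\eta_2$. The new reference signal is $K\er$, where
\begin{equation}\label{eq:ref}
\begin{aligned}
  \dot\eta_{\rm ref}&=\tilde Q\er+\tilde P\yr,\\
  W\er(0)&=\Big(0,\ -\int_0^\infty\exp(-Q_2s)P_2\yr(s)\,{\rm d}s,\ 0\Big).
\end{aligned}
\end{equation}
This linear equation does not involve the plant, so we regard $\er$ as a given function on $\R_{\ge0}$.

\begin{Lem}\label{Lem:chain}
Assume \eqref{eq:reldeg}, (A1)--(A3) and $\yr\in\cW^{r,\infty}$. Then $\er$ is bounded. Moreover, there are $V\in\Gl_n(\R)$ and $b\in\cW^{1,\infty}$ such that the coordinates $(\xi,\eta_1)=Vx-b(t)$, $\xi=(\xi_0,\dots,\xi_{N-1})$, satisfy $\xi_0=K(\eta_2-\er)$ and transform \eqref{eq:sys} into
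\begin{equation}\label{eq:chain}
\begin{aligned}
  \dot\xi_j&=\xi_{j+1}\qquad(0\le j\le N-2),\\
  \dot\xi_{N-1}&=u+R\xi+S\eta_1+w_1,\\
  \dot\eta_1&=\hat Q_1\eta_1+H\xi+w_2.
\end{aligned}
\end{equation}
Here $R,S,H$ are constant, and $w_1,w_2\in\cL^\infty$ do not depend on $x$ or $u$.
\end{Lem}

\begin{proof}
The first block of $W\er$ is bounded since $\sigma(Q_1)\subseteq\C_-$, and the third by (A2). The second equals $-\int_0^\infty\exp(-Q_2s)P_2\yr(t+s)\,{\rm d}s$, which is bounded since $\sigma(Q_2)\subseteq\C_+$.

The difference $\zeta:=\eta_2-\er$ satisfies $\dot\zeta=\tilde Q\zeta+\tilde Pe$. By \eqref{eq:K}, the $j$-th derivative of $K\zeta$ is
\begin{equation}\label{eq:xi}
  \xi_j:=K\tilde Q^j\zeta+\sum_{i=0}^{j-\ell}K\tilde Q^{j-1-i}\tilde P\,e^{(i)},\qquad 0\le j\le N.
\end{equation}
The sum is empty for $j<\ell$ and ends with $\Gamma^{-1}e^{(j-\ell)}$ otherwise. Let $M_o$ have the block rows $K,K\tilde Q,\dots,K\tilde Q^{\ell-1}$. By \eqref{eq:K}, $M_oM_c$ has the blocks $\Gamma^{-1}$ on its antidiagonal and zeros above it, so $M_o$ is invertible. The linear map $(\zeta,e,\dots,e^{(r-1)})\mapsto(\xi_0,\dots,\xi_{N-1})$ is block triangular with diagonal blocks $M_o,\Gamma^{-1},\dots,\Gamma^{-1}$, hence invertible too. Since $\er,\yr,\dots,\yr^{(r-1)}\in\cW^{1,\infty}$, this gives $V$ and $b$.

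For $j=N$, the last term in \eqref{eq:xi} is $u+\Gamma^{-1}(CA^rx+d_r-\yr^{(r)})$ by \eqref{eq:BIF}, and the other terms are linear in $\xi$. Substituting $x=V^{-1}((\xi,\eta_1)+b)$ gives the second line of \eqref{eq:chain}. The third is \eqref{eq:int} with $\eta_2=\zeta+\er$ and $y=e+\yr$.
\end{proof}

\section{Controller design and feasibility}\label{Sec:main}

Let $\varphi_i\in\Phi_{N-i}$ and $\psi_i:=1/\varphi_i$ for $0\le i\le N-1$. The controller of~\cite{Ber20} consists of \eqref{eq:ref} and
\begin{equation}\label{eq:con}
\boxed{\begin{aligned}
  e_0&=K(\eta_2-\er),\\
  e_{i+1}&=\dot e_i+k_ie_i &&(0\le i\le N-2),\\
  k_i&=1/(1-\varphi_i^2\|e_i\|^2) &&(0\le i\le N-1),\\
  u&=-k_{N-1}e_{N-1}.
\end{aligned}}
\end{equation}
The derivatives $\dot e_i$ abbreviate functions of time and state, which we write down in \eqref{eq:res}. First we derive the equation for the gains.

\begin{Lem}\label{Lem:gain}
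Let $\varphi\in\Phi_1$, $\omega\in(0,\infty]$, and let $v:[0,\omega)\to\R^m$ be locally absolutely continuous with $\varphi\|v\|<1$. Put $k:=1/(1-\varphi^2\|v\|^2)$ and $g:=\dot v+kv$. Then
\begin{equation}\label{eq:gain}
  \dot k=2k^2(c-k),\qquad c:=1+\varphi\dot\varphi\|v\|^2+\varphi^2v^\top g.
\end{equation}
If $g$ is essentially bounded, then on $[0,\omega)$
\begin{equation}\label{eq:gainbound}
  k\le M:=\max\big\{k(0),\ 1+\|\dot\varphi/\varphi\|_\infty+\|\varphi g\|_\infty\big\}.
\end{equation}
\end{Lem}

\begin{proof}
The chain rule gives $\dot k=2k^2\big(\varphi\dot\varphi\|v\|^2+\varphi^2v^\top g-k\varphi^2\|v\|^2\big)$, and $k\varphi^2\|v\|^2=k-1$. This is \eqref{eq:gain}. Since $\varphi\|v\|<1$, we have $c\le M$ almost everywhere. Thus $\max\{k-M,0\}^2$ is non-increasing, and it vanishes at $t=0$.
\end{proof}

Consider polynomials in the symbols $k_i$, $\varphi_i^{(s)}$ and the components of $e_i$. Let $D$ be the formal derivative, that is, the linear operator which obeys the product rule and
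\begin{align*}
  De_i&=e_{i+1}-k_ie_i,\qquad D\varphi_i^{(s)}=\varphi_i^{(s+1)},\\
  Dk_i&=2k_i^2\big(1+\varphi_i\dot\varphi_i\|e_i\|^2+\varphi_i^2e_i^\top e_{i+1}-k_i\big).
\end{align*}
Define vectors of polynomials by
\[
  p_0:=0,\qquad p_{j+1}:=Dp_j+k_je_j\qquad(0\le j\le N-2).
\]
The operator $D$ raises indices by at most one and never introduces a new gain. By induction on $j$, we therefore have:
\begin{itemize}
\item[$(*)$] $p_j$ contains only $e_i,k_i$ with $i<j$ and $\varphi_i^{(s)}$ with $i+s<j$. The only further symbols in $Dp_j$ are $e_j$ and $\varphi_i^{(j-i)}$ with $i<j$.
\end{itemize}
Inserting the formula for $k_i$ and the values $\varphi_i^{(s)}(t)$ turns $p_j$ and $Dp_j$ into continuously differentiable functions on the relatively open set
\[
  \Omega:=\big\{(t,e_0,\dots,e_{N-1},\eta_1)\in\R_{\ge0}\times\R^n\ \big|\ \varphi_i(t)\|e_i\|<1\text{ for all }i\big\}.
\]
As the next lemma confirms, the errors in \eqref{eq:con} are computed successively from the state by
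\begin{equation}\label{eq:res}
  e_j=\xi_j+p_j(t,e_0,\dots,e_{j-1}),\qquad 0\le j\le N-1.
\end{equation}
We consider the closed loop on the set where $\varphi_i\|e_i\|<1$ for all $i$. This is no restriction, since a solution starting there could only leave through a pole of some $k_i$.

\begin{Lem}\label{Lem:loop}
Under the assumptions of Lemma~\ref{Lem:chain}, the change of variables \eqref{eq:res} makes \eqref{eq:chain} with $u=-k_{N-1}e_{N-1}$ equivalent to the system
\begin{equation}\label{eq:loop}
\begin{aligned}
  \dot e_j+k_je_j&=e_{j+1}\qquad(0\le j\le N-2),\\
  \dot e_{N-1}+k_{N-1}e_{N-1}&=g:=Dp_{N-1}+R\xi+S\eta_1+w_1,\\
  \dot\eta_1&=\hat Q_1\eta_1+H\xi+w_2
\end{aligned}
\end{equation}
on $\Omega$, where $\xi_j=e_j-p_j$.
\end{Lem}

\begin{proof}
The substitution \eqref{eq:res} is triangular, so it is a bijection onto $\Omega$ which is continuously differentiable in both directions. Suppose that a curve in $\Omega$ satisfies the equations for $e_0,\dots,e_{j-1}$. Then $\dot e_i=De_i$ and, by \eqref{eq:gain}, $\dot k_i=Dk_i$ for $i<j$. Hence $\dot e_j=\dot\xi_j+Dp_j$ by $(*)$. It follows that
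\begin{align*}
  \dot e_j+k_je_j-e_{j+1}&=\dot\xi_j-\xi_{j+1}&&\text{if }j\le N-2,\\
  \dot e_j+k_je_j-g&=\dot\xi_j-(u+R\xi+S\eta_1+w_1)&&\text{if }j=N-1.
\end{align*}
So the equation for $e_j$ holds exactly when the one for $\xi_j$ does, and the claim follows by induction on $j$.
\end{proof}

We can now prove~\cite[Thm.~3.3]{Ber20}, with the corrected hypothesis on $\yr$.

\begin{Thm}\label{Thm:main}
Let \eqref{eq:sys} satisfy \eqref{eq:reldeg} and (A1)--(A3), let $\yr\in\cW^{r,\infty}$, and let $\varphi_i\in\Phi_{N-i}$ for $0\le i\le N-1$. Suppose that $x^0$ gives $\varphi_i(0)\|e_i(0)\|<1$ for all $i$. Then the closed-loop system \eqref{eq:sys}, \eqref{eq:ref}, \eqref{eq:con} has a unique maximal solution $(x,\er)$. It is defined on $\R_{\ge0}$, and
\begin{enumerate}
\item[(i)] $x$, $\er$, $u$ and $k_0,\dots,k_{N-1}$ are bounded;
\item[(ii)] for each $i$ there is $\eps_i>0$ with $\|e_i(t)\|\le\psi_i(t)-\eps_i$ for all $t\ge0$.
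\end{enumerate}
\end{Thm}

\begin{proof}
By Lemmas~\ref{Lem:chain} and~\ref{Lem:loop} we may work with \eqref{eq:loop}. Its vector field is the sum of a continuously differentiable function on $\Omega$ and an $\cL^\infty$ function of $t$. It therefore has a unique maximal solution, on an interval $[0,\omega)$, and the graph of this solution lies in no compact subset of $\Omega$, see~\cite[\S\,10]{Wal98}.

On $[0,\omega)$ each $e_i$ is bounded, because $\|e_i\|<\psi_i$. Lemma~\ref{Lem:gain}, applied to the first line of \eqref{eq:loop}, bounds $k_0,\dots,k_{N-2}$. By $(*)$, the last gain $k_{N-1}$ occurs in none of $p_0,\dots,p_{N-1},Dp_{N-1}$. These are thus polynomials in bounded functions, and so they are bounded. Hence $\xi$ is bounded. So is $\eta_1$, because $\sigma(\hat Q_1)\subseteq\C_-$, and consequently $g$ is essentially bounded. Lemma~\ref{Lem:gain}, applied to the second line of \eqref{eq:loop}, now bounds $k_{N-1}$.

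From
\[
  1/k_i=(1+\varphi_i\|e_i\|)(1-\varphi_i\|e_i\|)\le2\varphi_i\,(\psi_i-\|e_i\|)
\]
we obtain (ii) on $[0,\omega)$ with $\eps_i=(2\|\varphi_i\|_\infty\sup k_i)^{-1}$. If $\omega$ were finite, the graph would lie in a compact subset of $\Omega$. Thus $\omega=\infty$. Finally, $u=-k_{N-1}e_{N-1}$ is bounded, and so are $\er$ and $x=V^{-1}((\xi,\eta_1)+b)$ by Lemma~\ref{Lem:chain}.
\end{proof}

\begin{Rem}\label{Rem:reg}
(i) The proof in~\cite{Ber20} needs $K\er\in\cW^{N,\infty}$. The calculation \eqref{eq:xi}, applied to \eqref{eq:ref}, expresses $\yr$ linearly through $K\er$ and its first $\ell$ derivatives. So this requirement forces $\yr\in\cW^{r,\infty}$, whereas \cite[Lem.~3.1]{Ber20} claims it for $\yr\in\cW^{r-1,\infty}$. Theorem~\ref{Thm:main} thus covers every case in which the original proof applies.

(ii) Suppose only that $\yr\in\cW^{r-1,\infty}$ and that $\yr^{(r-1)}$ is locally Lipschitz. Then $b$ and $w_2$ are still bounded, $b$ is locally Lipschitz, and $w_1$ is essentially bounded on bounded intervals. The same proof yields a unique global solution and all assertions except those on $u$, $k_{N-1}$ and $\eps_{N-1}$. These three can fail, as Example~\ref{Ex:counter} shows.
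\end{Rem}

\section{Transient behavior of the original tracking error}\label{Sec:trans}

Solving \eqref{eq:xi} with $j=\ell$ for $e$ gives
\begin{equation}\label{eq:e}
  e=\sum_{j=0}^{\ell}G_j\xi_j=\sum_{j=0}^{\ell}G_j(e_j-p_j),
\end{equation}
where $[G_0,\dots,G_{\ell-1}]:=-\Gamma K\tilde Q^\ell M_o^{-1}$ and $G_\ell:=\Gamma$. Following~\cite[Sec.~4]{Ber20}, we bound each $e_i$ by the solution of a scalar equation.

\begin{Lem}\label{Lem:rho}
Under the assumptions of Theorem~\ref{Thm:main}, for $0\le i\le N-2$ the problem
\begin{equation}\label{eq:rho}
  \dot\rho_i=\psi_{i+1}-\frac{\rho_i}{1-\varphi_i^2\rho_i^2},\qquad\rho_i(0)=\|e_i(0)\|,
\end{equation}
has a unique global solution. It satisfies $\sup\varphi_i\rho_i<1$ and $\|e_i\|\le\rho_i$.
\end{Lem}

\begin{proof}
Lemma~\ref{Lem:gain} with $m=1$, $v=\rho_i$ and $g=\psi_{i+1}$ gives $\sup\varphi_i|\rho_i|<1$ for the maximal solution, which is therefore global. We have $\rho_i\ge0$, since $\dot\rho_i>0$ at each zero. Wherever $\|e_i\|>\rho_i$, the first line of \eqref{eq:loop} gives
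\[
  \tfrac{\rm d}{{\rm d}t}\|e_i\|\le\psi_{i+1}-\frac{\|e_i\|}{1-\varphi_i^2\|e_i\|^2}\le\dot\rho_i .
\]
So $\max\{\|e_i\|-\rho_i,0\}^2$ is non-increasing, and it vanishes at $t=0$.
\end{proof}

Put $\hat p_0:=0$ and, for $1\le j\le\ell$,
\[
  \hat p_j(t):=\max\big\{\|p_j(t,z_0,\dots,z_{j-1})\|\ \big|\ \|z_i\|\le\rho_i(t)\text{ for }i<j\big\}.
\]
These functions depend only on the funnel functions and the initial errors. They are bounded by $(*)$ and Lemma~\ref{Lem:rho}.

\begin{Thm}\label{Thm:err}
Under the assumptions of Theorem~\ref{Thm:main}, for all $t\ge0$,
\[
  \|e(t)\|\le\sum_{j=0}^{\ell}\|G_j\|\big(\psi_j(t)+\hat p_j(t)\big).
\]
\end{Thm}

\begin{proof}
In \eqref{eq:e} we have $\|e_j\|<\psi_j$ and, by Lemma~\ref{Lem:rho}, $\|p_j\|\le\hat p_j$.
\end{proof}

\begin{Rem}
The bound in~\cite[Thm.~4.5]{Ber20} has the same form, with recursively defined functions $\hat K_{j-1}$ in place of $\hat p_j$. They are built by estimating $p_j$ term by term for $\|e_i\|\le\tilde\rho_i$, where $\tilde\rho_i$ solves \eqref{eq:rho} with the denominator $2(1-\varphi_i\tilde\rho_i)$. As $2(1-s)\ge1-s^2$, the comparison above gives $\rho_i\le\tilde\rho_i$. So $\hat p_j$ is at most any valid estimate of this kind. In particular,
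\[
  p_1=k_0e_0,\qquad
  p_2=k_1e_1+k_0De_0+2k_0^2\big(\varphi_0\dot\varphi_0\|e_0\|^2+\varphi_0^2e_0^\top De_0\big)e_0
\]
on $\Omega$, and inserting $\|e_i\|\le\psi_i$, $k_i\le1/(1-\varphi_i\tilde\rho_i)$ gives exactly $\hat K_0$ and $\hat K_1$. Hence Theorem~\ref{Thm:err} implies the printed bound for $\ell\le2$. For $\ell\ge3$ it replaces that bound, and we make no claim about the printed coefficients: the quantity $K_{i,2}$ there is only half of what the product rule gives for $\ddot k_i$.
\end{Rem}

For suitable initial states, a prescribed funnel for $e$ is obtained by scaling.

\begin{Cor}\label{Cor:design}
Let $\varphi\in\Phi_N$. There is $\gamma>0$, depending only on $\varphi$ and $G_0,\dots,G_\ell$, with the following property. If the assumptions of Theorem~\ref{Thm:main} hold with $\varphi_0=\dots=\varphi_{N-1}=\mu\varphi$, $\mu>0$, and if $\varphi_i(0)\|e_i(0)\|\le\frac12$ for all $i$, then $\varphi\|e\|\le\gamma/\mu$. In particular, $e$ evolves in the funnel of $\varphi$ if $\mu>\gamma$.
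\end{Cor}

\begin{proof}
By \eqref{eq:gainbound}, $k_i\le2+\|\dot\varphi/\varphi\|_\infty$ for $i\le N-2$. The functions $z_i:=\mu e_i$ satisfy $\varphi\|z_i\|<1$, $k_i=1/(1-\varphi^2\|z_i\|^2)$ and $z_{i+1}=\dot z_i+k_iz_i$. As in Lemma~\ref{Lem:loop}, $\mu\xi_j=z_0^{(j)}=z_j-p_j$ for $j\le\ell$, where $p_j$ is now evaluated at $z_i$, $k_i$ and $\varphi^{(s)}$. All these arguments are bounded in terms of $\varphi$ alone, so \eqref{eq:e} bounds $\mu\varphi\|e\|$ as claimed.
\end{proof}

Every monomial of $p_j$ contains a component of some $e_i$, so $\xi(0)=0$ gives $e_i(0)=0$ for all $i$. The initial condition in Corollary~\ref{Cor:design} therefore holds for $\xi(0)$ in a neighborhood of zero, which depends on $\mu$.

\section{Examples}\label{Sec:ex}

Consider the plant
\begin{equation}\label{eq:ex}
  \dot y=u,\qquad\dot\eta=\eta+y.
\end{equation}
It satisfies \eqref{eq:reldeg} and (A1)--(A3) with $m=r=\ell=1$ and $\Gamma=\tilde Q=\tilde P=K=1$. The errors in \eqref{eq:con} are $e_0=\eta-\er$ and $e_1=y-\yr+(1+k_0)e_0$.

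\begin{Ex}\label{Ex:counter}
Theorem~\ref{Thm:main} is false for $\yr\in\cW^{r-1,\infty}$, even if $\yr$ is smooth. Take $\yr(t)=2\sin(t^2)$, $\varphi_0=\varphi_1=1$, $y(0)=0$ and $\eta(0)=\er(0)$. Then $\yr\in\cW^{0,\infty}$ and $e_0(0)=e_1(0)=0$. Suppose that the conclusions of the theorem hold. Then $\dot y=u$ and $\dot e_0=e_1-k_0e_0$ are bounded, and so is $\dot k_0$ by \eqref{eq:gain}. Hence
\[
  e_1+\yr=y+(1+k_0)e_0
\]
is globally Lipschitz. But $\yr$ changes by $4$ over arbitrarily short intervals, while $e_1$ changes by less than $2$. This is a contradiction.
\end{Ex}

\begin{Ex}
Corollary~\ref{Cor:design} needs a restriction on the initial state beyond $\varphi(0)\|e(0)\|<1$. Take $\yr=0$ and $y(0)=0$. Every bounded solution of \eqref{eq:ex} satisfies $\eta(0)=-\int_0^\infty\exp(-s)\,y(s)\,{\rm d}s$. Thus $\|e\|_\infty\ge|\eta(0)|$ under any controller that keeps the state bounded, although $e(0)=0$.
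\end{Ex}

\section{Conclusion}\label{Sec:concl}

Under Berger's trackability assumptions, for reference signals in $\cW^{r,\infty}$ and initial errors inside the funnels, feasibility of the controller \eqref{eq:con} follows from the scalar identity \eqref{eq:gain}. The sign of its right-hand side bounds the gains, and its polynomial form bounds the terms produced by differentiation. The same identity gives a priori bounds for the original tracking error. The hypothesis $\yr\in\cW^{r,\infty}$ cannot in general be weakened to $\yr\in\cW^{r-1,\infty}$.

\end{document}
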